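# A sharp exponent for finite termination of an exact penalty method on generic families of nonlinear programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Ma's penalty method with one additional variable $\varepsilon$ terminates finitely under a linear independence condition. In a family of problems this condition can fail in a way that no small perturbation removes. We replace it by a condition on the Taylor polynomial of the constraints and bound the codimension of its failure. We use a lower semicontinuous version of the penalty function, with exponents $\alpha\ge\beta>0$ and $\gamma>\delta>0$. For a generic smooth family of constraints with $k$ parameters, the inequality $\delta\ge(k+1)\beta$ gives local exactness for every member of the family and every $C^1$ objective. It also gives finite termination whenever the iterates are bounded and $\varepsilon$ tends to zero or is confined to a sufficiently small interval. The factor $k+1$ does not depend on the number of variables or constraints, and it cannot be lowered.

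**MSC2020:** 90C30, 90C31, 58K40

## INTRODUCTION

We study the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)\in C, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are at least $C^1$ and $C$ is a nonempty closed semialgebraic set. In the *standard case* the constraints are $F_j(x)=0$ $(j\in E)$ and $g_\ell(x)\le0$ $(\ell\in I)$, so that $h=(F,g)$ and $C=\{0\}^E\times(-\infty,0]^I$. Other sets $C$ give semidefinite, complementarity and rank constraints. We write $S$ for the feasible set, $L(\mathrm P)$ for the set of local minimizers, and $r(x)=\operatorname{dist}(h(x),C)$.

The classical exact penalty function $f+\sigma r$ is nonsmooth [1, 2]. Huyer and Neumaier [3] introduced an additional variable $\varepsilon$ and obtained a function that is smooth for $\varepsilon\ne0$; see also [4]. Ma [5] proposed the variant

$$f(x)-\varepsilon^\alpha\ln\bigl(1-\varepsilon^{-2\delta}\Delta(x,\varepsilon)\bigr)+\sigma\varepsilon^\beta,\qquad \Delta(x,\varepsilon)=\operatorname{dist}\bigl(h(x)-\varepsilon^\gamma w,C\bigr)^2,$$

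in the standard case, with $\gamma>\delta$. The main theorem of that paper [5, Theorem 2] concerns a convergent sequence of local minimizers $(x_i,\varepsilon_i)$ with $\sigma_i\to\infty$. If $\alpha\ge\beta$ and the gradients of the active and violated constraints are linearly independent at the limit, then $\varepsilon_i=0$ and $x_i\in L(\mathrm P)$ for large $i$. The corresponding results in [3, 4] use conditions of Mangasarian–Fromovitz type.

Dolgopolik [6, 7] gave general exactness criteria for functions of this kind and reduced their exactness to that of nonsmooth penalty functions. For a degenerate problem one must still find an exponent that works. For subanalytic data some exponent exists on each compact set [8]. For polynomial data explicit bounds are known [9, 10], but the worst case grows at least like $d^n$ in degree $d$ [11]. For arbitrary $C^\infty$ data there may be no exponent at all (Example 2).

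Linear independence does hold for a generic single problem [12]. In continuation, control and bilevel programming, however, one meets all the members of a family $h=H(\cdot,t)$, $t\in\mathbb R^k$, and degenerate members cannot be perturbed away. The generic degeneracies were classified for $k=1$ by Jongen, Jonker and Twilt [13], and for $k\le4$ by Hamada, Hayano and Teramoto [14]. For general $k$, the theory of finite determinacy [15] shows that generic degeneracies of equations have some finite order.

We determine the exponent for every $k$, without a classification. Assuming $\alpha\ge\beta>0$ and $\gamma>\delta>0$, we prove the following.

1. Linear independence can be replaced by a condition on derivatives up to order $N$, called $N$-regularity, if $\delta\ge N\beta$. This gives local exactness, and finite termination for bounded iterates with $\varepsilon_i$ sufficiently small (Theorems 1 and 3, Corollary 1).
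2. For a generic smooth family with $k$ parameters, every feasible point of every member is $(k+1)$-regular. Hence $\delta\ge(k+1)\beta$ suffices for every $t$ and every $C^1$ objective, whatever $n$, $m$ and $C$ are (Theorem 4). The thresholds for $\sigma$ and $\varepsilon$ may depend on $t$.
3. If $\delta<(k+1)\beta$, both conclusions fail for some member of each family in a nonempty open set. This happens in every dimension, already with one constraint (Theorem 5).

Several tools are adapted from earlier work. The regularity condition is a set-valued form of Kuo's condition [16] and is closely related to Gfrerer's pseudo-regularity [17]. The proofs of Proposition 2 and Theorem 2 follow ideas of Bochnak and Łojasiewicz [18]. The differentiation along a family in Proposition 3 is modelled on Teissier's Bertini-type arguments [19]. To our knowledge, the codimension bound of Proposition 3 and the resulting threshold for all $k$ are new.

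## THE PENALTY FUNCTION AND A REGULARITY CONDITION OF ORDER N

Throughout, $\alpha\ge\beta>0$, $\gamma>\delta>0$, $w\in\mathbb R^m$ and $\kappa\in(0,1]$ are fixed. Vector norms are Euclidean, and $\nabla h(x)$ is the $n\times m$ matrix of gradients. For $\varepsilon\neq0$ put

$$q(x,\varepsilon)=|\varepsilon|^{-2\delta}\operatorname{dist}\bigl(h(x)-|\varepsilon|^\gamma w,C\bigr)^2 .$$

For $\sigma>0$ define

$$f_\sigma(x,\varepsilon)=\begin{cases}f(x),&\varepsilon=0,\ x\in S,\\ f(x)-|\varepsilon|^\alpha\ln(1-q)+\sigma|\varepsilon|^\beta,&\varepsilon\ne0,\ q\le\kappa,\ q<1,\\ +\infty,&\text{otherwise.}\end{cases} \tag{1}$$

The penalty problem $(\mathrm P_\sigma)$ is to minimize $f_\sigma$ on $\mathbb R^n\times(-\bar\varepsilon,\bar\varepsilon)$. Wherever $f_\sigma$ is finite,

$$r(x)\le|\varepsilon|^\delta+|\varepsilon|^\gamma\|w\|,\qquad f_\sigma(x,\varepsilon)\ge f(x)+\sigma|\varepsilon|^\beta. \tag{2}$$

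The function $f_\sigma$ is lower semicontinuous. This is clear for $\varepsilon\ne0$ and follows from (2) for $\varepsilon=0$.

**Remark 1** The definition in [5] uses the open region $0<q<1/2$, while the proof of local exactness there uses $q<1$. On the first region, with $|\varepsilon|<\bar\varepsilon$ and $\sigma$ large,

$$\varepsilon\,\partial_\varepsilon f_\sigma\ge\sigma\beta|\varepsilon|^\beta-4\bigl(\delta+\gamma\bar\varepsilon^{\gamma-\delta}\|w\|\bigr)|\varepsilon|^\alpha>0$$

for any constraints. The real question is therefore whether minimizers appear on the boundary $q=1/2$. The choice $\kappa=1/2$ includes that boundary, and $\kappa=1$ gives the second region. A local minimizer in the open region is also a local minimizer of (1).

For $y\in C$, let $\mathcal N(y)$ be the set of unit vectors $\lambda$ such that $y$ is a nearest point of $C$ to $y+\tau\lambda$ for some $\tau>0$. The graph of $\mathcal N$ is semialgebraic. If $y(\cdot)$ is a $C^1$ curve in $C$ on an open interval, differentiating the squared distance gives

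$$\lambda\cdot y'(s)=0\quad\text{for all }\lambda\in\mathcal N(y(s)). \tag{3}$$

**Definition 1** Let $N\ge1$ be an integer and $h\in C^N$. A point $x^*\in S$ is *$N$-regular* if there is $a_0>0$ such that

$$\|h(x)-y\|+\|x-x^*\|\,\|\nabla h(x)\lambda\|\ge a_0\|x-x^*\|^N \tag{4}$$

for all $x$ near $x^*$, all $y\in C$ and all $\lambda\in\mathcal N(y)$.

This property depends only on the Taylor polynomial of $h$ of degree $N$ at $x^*$. It fails exactly when there are $x_i\to x^*$, $y_i\in C$ and $\lambda_i\in\mathcal N(y_i)$ with

$$s_i=\|x_i-x^*\|>0,\qquad h(x_i)-y_i=o(s_i^N),\qquad \nabla h(x_i)\lambda_i=o(s_i^{N-1}). \tag{5}$$

In the standard case, a limit of such $\lambda_i$ violates the Mangasarian–Fromovitz condition. That condition therefore implies 1-regularity.

Let $\mathcal P_D$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $D$.

**Lemma 1** *Let $x_i\to x^*$, $s_i=\|x_i-x^*\|>0$, $\|\lambda_i\|=1$ and $D\ge N-1$. Then the subspace*

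$$\{G\in\mathcal P_D:\ \lambda_i\cdot G(x_i)=o(s_i^{N-1})\}$$

*has codimension at least $N$.*

*Proof:* Passing to a subsequence can only enlarge the subspace. So assume $\lambda_i\to\lambda_0$ and $(x_i-x^*)/s_i\to v$. The maps

$$G(x)=\sum_{l=0}^{N-1}c_l\,\bigl(v\cdot(x-x^*)\bigr)^l\,\lambda_0$$

form a space of dimension $N$. If $c_l$ is the first nonzero coefficient, then $\lambda_i\cdot G(x_i)=(c_l+o(1))s_i^l$. Hence this space meets the given subspace only in $0$. □

The lemma yields a test that needs one rank computation. The codimension in it is a truncated form of the contact codimension, or Tjurina number, of singularity theory.

**Proposition 1** *In the standard case, let $h\in C^N$ and $x^*=0\in S$, and let $e_\nu$ $(\nu\in E\cup I)$ be the coordinate vectors of $\mathbb R^m$. Multiply each of the maps*

$$\partial h/\partial x_l\ \ (1\le l\le n),\qquad F_je_\nu\ \ (j\in E,\ \nu\in E\cup I),\qquad g_\ell e_\ell\ \ (\ell\in I)$$

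*by each monomial of degree less than $N$, and take Taylor polynomials of degree $N-1$. If their span has codimension less than $N$ in $\mathcal P_{N-1}$, then $x^*$ is $N$-regular.*

*Proof:* Suppose (5) holds. For $y\in C$ and $\lambda\in\mathcal N(y)$, the components satisfy $y_j=0$ $(j\in E)$ and $\lambda_\ell y_\ell=0$ $(\ell\in I)$. Thus each listed map $G$ satisfies $\lambda_i\cdot G(x_i)=o(s_i^{N-1})$. Multiplication by a monomial and Taylor truncation preserve this property, which contradicts Lemma 1. □

For $N=1$ the test is exactly linear independence of the active gradients.

Below we use standard facts from semialgebraic geometry [20]: quantifier elimination, semialgebraic choice, analytic curve selection, dimension theory and Whitney stratification.

**Proposition 2** *Let $h\in C^N$, let $K$ be compact, and let every point of $S\cap K$ be $N$-regular. Then there are a compact neighborhood $K'$ of $K$ and constants $a,r_0>0$ such that*

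$$\|\nabla h(x)\lambda\|\ge a\|u\|^{1-1/N},\qquad u=h(x)-y, \tag{6}$$

*whenever $x\in K'$, $y\in C$, $\lambda\in\mathcal N(y)$, $0<\|u\|\le r_0$ and $\lambda\cdot u\ge\|u\|/3$.*

*Proof:* We first work near one point of $S\cap K$, taken to be $0$. Let $p$ be the Taylor polynomial of $h$ of degree $N$ there, and put $\tilde u=p(x)-y$. We claim that for some $A\ge1$,

$$\|\tilde u\|\le A\|x\|\,\|\nabla p(x)\lambda\| \tag{7}$$

whenever $x$ and $\tilde u$ are small, $\lambda\in\mathcal N(y)$ and $\lambda\cdot\tilde u\ge\|\tilde u\|/6$.

Otherwise, curve selection gives an analytic arc $(x(s),y(s),\lambda(s))$ with $x(0)=0$ and $\tilde u(0)=0$. For $s>0$ it satisfies these side conditions, $\tilde u\ne0$, and $\|x\|\,\|\nabla p(x)\lambda\|=o(\|\tilde u\|)$. Write $\tilde u=s^\mu u_0+\cdots$ with $u_0\ne0$ and $\mu\ge1$. Then $\lambda(0)\cdot u_0>0$. By (3) and $\|sx'(s)\|=O(\|x(s)\|)$,

$$\bigl(\mu\,\lambda(0)\cdot u_0+o(1)\bigr)s^\mu=s\,\lambda\cdot\tilde u'=(\nabla p(x)\lambda)\cdot sx'=o(s^\mu).$$

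This contradiction proves (7).

Now let $x$ and $u\neq0$ be small, with $\lambda\cdot u\ge\|u\|/3$, and put $\xi=\nabla h(x)\lambda$. Fix $\eta=1/(14A)$. By Taylor's theorem and (4), for $x$ small enough,

$$\omega:=\|h(x)-p(x)\|+\|x\|\,\|\nabla h(x)-\nabla p(x)\|\le\eta\bigl(\|u\|+\|x\|\,\|\xi\|\bigr).$$

If $\|u\|>\|x\|\,\|\xi\|$, then $\omega\le2\eta\|u\|$. Hence $\lambda\cdot\tilde u\ge\|\tilde u\|/6$, and (7) gives

$$(1-2\eta)\|u\|\le A\|x\|\,\|\xi\|+2A\eta\|u\|.$$

So in all cases $\|u\|\le2A\|x\|\,\|\xi\|$. In particular $x\ne0$ and $\xi\ne0$. Substituting in (4), we get

$$(2A+1)\|\xi\|\ge a_0\|x\|^{N-1}\ge a_0\Bigl(\frac{\|u\|}{2A\|\xi\|}\Bigr)^{N-1},$$

which is (6) near $0$.

Cover $S\cap K$ by finitely many such open neighborhoods, with union $V$. Choose $K'$ with $S\cap K'\subset V$. Since $r$ is bounded away from zero on $K'\setminus V$ and $\|u\|\ge r(x)$, a sufficiently small $r_0$ excludes the points outside $V$. □

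## ALGORITHM

We analyze the scheme of [5] with an exact stopping test. As there, we assume that Step 2 can be carried out.

**Algorithm 1**

**Step 1** Fix $\bar\varepsilon,\sigma_0,\rho>0$ and put $i=0$.

**Step 2** Find a local minimizer $(x_i,\varepsilon_i)$ of $(\mathrm P_{\sigma_i})$ with finite value.

**Step 3** If $\varepsilon_i=0$, stop. Otherwise put $\sigma_{i+1}=\sigma_i+\rho$, increase $i$ by one and go to Step 2.

If the algorithm stops, then $x_i\in L(\mathrm P)$, because $f_\sigma(\cdot,0)$ equals $f$ on $S$ and $+\infty$ elsewhere.

Call a point with finite value *stationary* if $f_\sigma$ has no direction of negative upper Dini derivative there. Local minimizers and points with zero gradient are stationary.

The following computation is used throughout this section. Let $f_\sigma(x,\varepsilon)$ be finite and $\varepsilon\ne0$. By symmetry we take $\varepsilon>0$. Choose a nearest point $y\in C$ to $h(x)-\varepsilon^\gamma w$ and put

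$$z=h(x)-\varepsilon^\gamma w-y,\qquad\text{so that}\qquad q=\varepsilon^{-2\delta}\|z\|^2.$$

Move along $(x+sv,(1-s)\varepsilon)$, keeping $y$ fixed. This gives differentiable upper bounds for $q$ and for the middle expression in (1), both exact at $s=0$. Their derivatives $\dot q$ and $\dot f_\sigma$ at $s=0$ satisfy

$$\tfrac12\varepsilon^{2\delta}\dot q=(\nabla h(x)z)\cdot v+\delta\|z\|^2+\gamma\varepsilon^\gamma z\cdot w, \tag{8}$$

$$\dot f_\sigma=\nabla f(x)\cdot v+\alpha\varepsilon^\alpha\ln(1-q)+\frac{\varepsilon^\alpha\dot q}{1-q}-\sigma\beta\varepsilon^\beta. \tag{9}$$

If $q<\kappa$ or $\dot q<0$, the path stays in the domain of $f_\sigma$ for small $s>0$. If in addition $\dot f_\sigma<0$, the point is not stationary.

**Lemma 2** *Let $(x_i,\varepsilon_i)$ be stationary for $f_{\sigma_i}$, with $\sigma_i\to\infty$ and $(x_i,\varepsilon_i)\to(x^*,\varepsilon^*)$, $\varepsilon^*\ne0$. Then every limit point $z^*$ of the corresponding vectors $z_i$ satisfies $\|z^*\|^2=\kappa|\varepsilon^*|^{2\delta}$ and $\nabla h(x^*)z^*=0$.*

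*Proof:* Pass to a subsequence with $z_i\to z^*$. If $\|z^*\|^2<\kappa|\varepsilon^*|^{2\delta}$, take $v=0$. If $\nabla h(x^*)z^*\ne0$, take $v=-\tau\nabla h(x^*)z^*$, with $\tau$ fixed and so large that $\dot q<0$ for large $i$. In either case (9) tends to $-\infty$, contradicting stationarity. □

**Theorem 1** *Let $h\in C^N$, let $K$ be compact, let every point of $S\cap K$ be $N$-regular, and let $\delta\ge N\beta$. Then there are $\varepsilon_K>0$, independent of $f$, and $\sigma_K>0$ such that, for $\sigma\ge\sigma_K$, the function $f_\sigma$ has no stationary point with $x\in K$ and $0<|\varepsilon|\le\varepsilon_K$.*

*Proof:* Take $K'$, $a$ and $r_0$ from Proposition 2, and let $L=\max_{K'}\|\nabla f\|$. Choose $\varepsilon_K\le1$ and $\sigma_K$ with

$$\tfrac32\varepsilon_K^\delta\le r_0,\qquad 4\|w\|^2\varepsilon_K^{2(\gamma-\delta)}\le\frac\kappa2,\qquad \beta\sigma_K>\max\Bigl\{2\delta+\gamma,\ \frac{2L(\delta+\gamma)}a\Bigr\}.$$

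We prove the assertion for all $x\in K'$. Let $0<\varepsilon\le\varepsilon_K$ and let $f_\sigma(x,\varepsilon)$ be finite.

*Case 1:* $\|z\|\le2\varepsilon^\gamma\|w\|$. Then $q\le\kappa/2$. With $v=0$, (8) gives $\dot q\le\delta+\gamma/2$. Hence

$$\dot f_\sigma\le(2\delta+\gamma)\varepsilon^\alpha-\sigma\beta\varepsilon^\beta<0.$$

*Case 2:* $\|z\|>2\varepsilon^\gamma\|w\|$. Put $\lambda=z/\|z\|\in\mathcal N(y)$ and $u=h(x)-y=z+\varepsilon^\gamma w$. Then

$$\tfrac12\|z\|\le\|u\|\le\tfrac32\|z\|\le r_0,\qquad \lambda\cdot u\ge\tfrac12\|z\|\ge\tfrac13\|u\|.$$

By (6), the vector $\xi=\nabla h(x)\lambda$ satisfies $\|\xi\|\ge\frac a2\|z\|^{1-1/N}$. Take

$$v=-\frac{2(\delta+\gamma)}a\,\|z\|^{1/N}\frac{\xi}{\|\xi\|}.$$

The right side of (8) is then at most $-\gamma\|z\|^2/2$, so $\dot q<0$. Since $\|z\|^{1/N}\le\varepsilon^{\delta/N}\le\varepsilon^\beta$, (9) gives

$$\dot f_\sigma\le\Bigl(\frac{2L(\delta+\gamma)}a-\sigma\beta\Bigr)\varepsilon^\beta<0.\qquad\square$$

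**Corollary 1** *Let $h\in C^N$ and $\delta\ge N\beta$. Let $(x_i,\varepsilon_i)$ be local minimizers of $(\mathrm P_{\sigma_i})$ with finite values, where $\sigma_i\to\infty$. Then $\varepsilon_i=0$ and $x_i\in L(\mathrm P)$ for all large $i$ in each of the following cases.*

*(a) $(x_i,\varepsilon_i)\to(x^*,0)$ and $x^*$ is $N$-regular.*

*(b) The $x_i$ lie in a compact set $K$ whose feasible points are $N$-regular, and either $\varepsilon_i\to0$ or $\bar\varepsilon\le\varepsilon_K$.*

*Proof:* Part (b) follows from Theorem 1. In (a), $x^*\in S$ by (2), and the proof of Theorem 1 with $K=\{x^*\}$ covers a neighborhood of $x^*$. □

**Remark 2** In the standard case, the vector $z^*$ of Lemma 2 is supported on $E\cup\{\ell:g_\ell(x^*)\ge|\varepsilon^*|^\gamma w_\ell\}$. The independence hypothesis of [5, Theorem 2] therefore forces $\varepsilon^*=0$, and it then implies 1-regularity. So for the function (1), that theorem is contained in the case $N=1$. Its additional requirement $\delta\ge\beta$ is necessary, by Theorem 5 with $k=0$.

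The next theorem shows that, for convex $C$ and $\kappa=1$, no weaker condition on the Taylor polynomial of degree $N$ gives the conclusion of Theorem 1 near $x^*$.

**Theorem 2** *Let $C$ be convex, $\kappa=1$, $f=0$ and $h\in C^N$. Suppose that $x^*\in S$ is not $N$-regular, and let $\sigma_i>0$ be any sequence. Then there is $\tilde h\in C^N$, with the same Taylor polynomial of degree $N$ at $x^*$, whose penalty functions satisfy $\nabla f_{\sigma_i}(x_i,\varepsilon_i)=0$ for some $x_i\to x^*$ and $0<\varepsilon_i\to0$.*

*Proof:* Take sequences as in (5), with $s_{i+1}<s_i/4$. Define $\varepsilon_i>0$ by $\varepsilon_i^\delta=s_i^{N+1}$. After discarding initial terms of these sequences and renumbering, we have $\varepsilon_i<\bar\varepsilon$ and $\gamma\varepsilon_i^{\gamma-\delta}\|w\|<\delta$. The function

$$q\mapsto\alpha\varepsilon_i^\alpha\ln(1-q)+\frac{2\varepsilon_i^\alpha}{1-q}\bigl(\delta q+\gamma\varepsilon_i^{\gamma-\delta}\sqrt q\,\lambda_i\cdot w\bigr)-\sigma_i\beta\varepsilon_i^\beta$$

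is negative at $0$ and tends to $+\infty$ as $q\uparrow1$. Let $q_i\in(0,1)$ be a zero, and put

$$z_i=\sqrt{q_i}\,\varepsilon_i^\delta\lambda_i,\qquad c_i=y_i+z_i+\varepsilon_i^\gamma w-h(x_i),\qquad \xi_i=\nabla h(x_i)\lambda_i.$$

Then $c_i=o(s_i^N)$ and $\xi_i=o(s_i^{N-1})$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. Set

$$\tilde h(x)=h(x)+\sum_i\chi\Bigl(\frac{x-x_i}{s_i}\Bigr)\bigl[c_i-\bigl(\xi_i\cdot(x-x_i)\bigr)\lambda_i\bigr].$$

The summands have disjoint supports, and their derivatives of order $l\le N$ are $o(s_i^{N-l})$. So $\tilde h$ is $C^N$ and has the required Taylor polynomial.

By convexity, $y_i$ is the projection of $\tilde h(x_i)-\varepsilon_i^\gamma w=y_i+z_i$ onto $C$. Moreover, $f_{\sigma_i}$ is differentiable at $(x_i,\varepsilon_i)$, and (9) is its exact directional derivative. Since $\nabla\tilde h(x_i)\lambda_i=0$, the choice of $q_i$ makes (9) vanish for every $v$. □

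## LOCAL EXACTNESS PROPERTY

We now pass from local minimizers of (P) to those of $f_\sigma$. The first step is the usual variational argument that turns a gradient inequality into an error bound.

**Lemma 3** *Under the assumptions of Proposition 2, every $x^*\in S\cap K$ has a neighborhood on which*

$$\operatorname{dist}(x,S)\le\frac{2N}a\,r(x)^{1/N}. \tag{10}$$

*Proof:* Let $\hat x$ minimize the coercive function $r(\cdot)^{1/N}+\frac a{2N}\|\cdot-x\|$. Then $r(\hat x)\le r(x)$ and $\|\hat x-x\|\le\frac{2N}ar(x)^{1/N}$. For $x$ near $x^*$ we thus have $\hat x\in K'$ and $r(\hat x)\le r_0$.

Suppose $r(\hat x)>0$, and let $y$ be a nearest point of $C$ to $h(\hat x)$. The function $\varphi=\|h(\cdot)-y\|^{1/N}$ majorizes $r^{1/N}$ and equals it at $\hat x$. Minimality gives $\|\nabla\varphi(\hat x)\|\le a/(2N)$, while (6) gives $\|\nabla\varphi(\hat x)\|\ge a/N$. Hence $\hat x\in S$. □

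**Theorem 3** *Under the assumptions of Theorem 1, for all sufficiently large $\sigma$, the local minimizers of $f_\sigma$ with finite value that lie in $K\times[-\varepsilon_K,\varepsilon_K]$ are exactly the points $(x^*,0)$ with $x^*\in L(\mathrm P)\cap K$.*

*Proof:* One inclusion follows from Theorem 1. Conversely, let $x^*\in L(\mathrm P)\cap K$, and let $(x,\varepsilon)$ be near $(x^*,0)$ with finite value. By (2) and (10), there is $\hat x\in S$ with

$$\|x-\hat x\|\le B|\varepsilon|^\beta,\qquad B=\frac{2N}a(1+\|w\|).$$

Since $\hat x$ is near $x^*$, we have $f(\hat x)\ge f(x^*)$. With $L=\max_{K'}\|\nabla f\|$,

$$f_\sigma(x,\varepsilon)\ge f(x^*)+(\sigma-LB)|\varepsilon|^\beta.$$

It suffices to take $\sigma\ge\max\{\sigma_K,LB\}$. □

The following lemma supplies all our lower bounds on $\delta/\beta$.

**Lemma 4** *Let $x^*$ be a strict local minimizer of (P). Suppose that $x(s)\to x^*$ as $s\downarrow0$, with $f(x(s))\le f(x^*)-s$ and $r(x(s))=O(s^M)$. If $\delta<M\beta$, then:*

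*(a) $(x^*,0)$ is not a local minimizer of $f_\sigma$ for any $\sigma>0$.*

*(b) For all large $\sigma$, $(\mathrm P_\sigma)$ has a local minimizer $(x_\sigma,\varepsilon_\sigma)$ with finite value and $\varepsilon_\sigma\ne0$, and $(x_\sigma,\varepsilon_\sigma)\to(x^*,0)$ as $\sigma\to\infty$.*

*Proof:* Put $\varepsilon(s)=(cs^M)^{1/\delta}$ with $c$ large. Since $\gamma>\delta$, we have $q(x(s),\varepsilon(s))\le\kappa/2$ for small $s$. As $M\beta/\delta>1$,

$$f_\sigma(x(s),\varepsilon(s))\le f(x^*)-s+(1+\sigma)\varepsilon(s)^\beta<f(x^*)$$

for small $s$. This proves (a).

Let $Q$ be a closed ball centered at $x^*$ such that $x^*$ is the only minimizer of $f$ on $S\cap Q$. Let $(x_\sigma,\varepsilon_\sigma)$ minimize $f_\sigma$ on $Q\times[-\bar\varepsilon/2,\bar\varepsilon/2]$. The minimum is below $f(x^*)$, so $\varepsilon_\sigma\ne0$. By (2), $\varepsilon_\sigma\to0$, and each limit point of $x_\sigma$ is feasible with value at most $f(x^*)$. Thus $x_\sigma\to x^*$, and the minimizer is interior for large $\sigma$. □

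## GENERIC FAMILIES OF PROBLEMS

It remains to determine how rarely $N$-regularity fails. We need a standard fact about limits that depend on parameters.

**Lemma 5** *Let $U\subset\mathbb R^d$ be open and semialgebraic. Let $\phi:U\times(0,s_0)\to\mathbb R$ be semialgebraic and $C^1$, with $\phi(\theta,s)\to0$ as $s\downarrow0$ for each $\theta$. Then $\nabla_\theta\phi(\theta,s)\to0$ for all $\theta$ outside a meager set.*

*Proof:* For fixed $\theta$, each $\partial_{\theta_l}\phi(\theta,\cdot)$ is semialgebraic, so it has a limit in $[-\infty,\infty]$. The exceptional set is therefore the union, over $l$ and positive integers $\nu$, of the relatively closed sets

$$\{\theta\in U:\ |\partial_{\theta_l}\phi(\theta,s)|\ge1/\nu\ \text{ for all }0<s<s_0/\nu\}.$$

Such a set contains no segment parallel to the $l$th axis. Otherwise, by the mean value theorem, $\phi$ could not tend to zero at both endpoints. Hence each of these sets is nowhere dense. □

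Call $x_0$ a *bad point* of a polynomial map $p$ if $p(x_0)\in C$ and $x_0$ is not $N$-regular for $p$. For $D\ge N$, let $\Sigma_{N,D}$ be the set of $p\in\mathcal P_D$ for which the origin is bad. This set is semialgebraic.

**Proposition 3** *The set $\Sigma_{N,D}$ has codimension at least $n+N$ in $\mathcal P_D$.*

*Proof:* Membership depends only on terms of degree at most $N$, so we may take $D=2N$. Let $Z\subset\mathcal P_D$ be the semialgebraic set of maps that have a bad point somewhere. We may assume $Z\ne\emptyset$.

*Step 1: $Z$ has codimension at least $N$.* Let $d=\dim Z$. The case $d=0$ is trivial. Otherwise, take a semialgebraic $C^1$ embedding $\theta\mapsto p_\theta$ of an open set $U\subset\mathbb R^d$ into $Z$, and choose a bad point $x_0(\theta)$ of $p_\theta$ semialgebraically. For $0<s<1$ put

$$\psi(\theta,s)=\inf\bigl\{\|p_\theta(x)-y\|+s\|\nabla p_\theta(x)\lambda\|:\ \|x-x_0(\theta)\|=s,\ y\in C,\ \lambda\in\mathcal N(y)\bigr\}.$$

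The function $\psi(\theta,s)/s^N$ is semialgebraic in $s$ and has lower limit zero, so it tends to zero. Choose $x(\theta,s)$, $y(\theta,s)$ and $\lambda(\theta,s)$ semialgebraically, attaining the infimum within $s^{N+1}$. Then, for each $\theta$,

$$u:=p_\theta(x)-y=o(s^N),\qquad \nabla p_\theta(x)\lambda=o(s^{N-1}). \tag{11}$$

The chosen maps are $C^1$ outside a semialgebraic subset of $U\times(0,1)$ of dimension at most $d$. The frontier of that subset has dimension less than $d$, so its closure misses some point of $U\times\{0\}$. After shrinking $U$, we may assume that all the maps, including $x_0$, are $C^1$ on $U\times(0,s_0)$.

Apply Lemma 5 to the components of $x-x_0$ and of $u/s^N$, and fix $\theta$ outside the exceptional sets. Let a dot denote differentiation in any fixed direction of the $\theta$-space. Then

$$\dot x=O(1),\qquad \dot u=o(s^N),$$

and $\lambda\cdot\dot y=0$ by (3). The chain rule and (11) give

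$$\lambda\cdot\dot p_\theta(x)=\lambda\cdot\dot u-(\nabla p_\theta(x)\lambda)\cdot\dot x+\lambda\cdot\dot y=o(s^{N-1}).$$

The tangent vectors $\dot p_\theta$ form a $d$-dimensional subspace of $\mathcal P_D$. Lemma 1, applied along any sequence $s_i\downarrow0$, yields $d\le\dim\mathcal P_D-N$.

*Step 2: fixing the bad point adds $n$ to the codimension.* Let $\Sigma'\subset\Sigma_{N,D}$ be the semialgebraic set of maps whose only bad point is $0$. We show that $\Sigma'$ is dense in $\Sigma_{N,D}$.

Fix a finite Whitney stratification of $C$, and let $p\in\Sigma_{N,D}$. For $c\in\mathbb R^m$, the map $p_c=p+\|x\|^{2N}c$ still belongs to $\Sigma_{N,D}$. The map $(x,c)\mapsto p_c(x)$ is a submersion where $x\ne0$. By Sard's theorem, for almost every $c$ the map $p_c$ is transverse to all strata on $\mathbb R^n\setminus\{0\}$.

Suppose that such a $p_c$ has a bad point $x^*\neq0$. Take sequences as in (5), with $\lambda_i\to\lambda_0$ and all $y_i$ in one stratum. By (3), $\lambda_i$ is normal to that stratum. By Whitney's condition (a), $\lambda_0$ is normal to the stratum through $p_c(x^*)$. But $\|\lambda_0\|=1$ and $\nabla p_c(x^*)\lambda_0=0$, contradicting transversality. Hence $\Sigma'$ is dense, and $\dim\Sigma'=\dim\Sigma_{N,D}$.

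The semialgebraic map $(x_0,p)\mapsto p(\cdot-x_0)$ from $\mathbb R^n\times\Sigma'$ to $Z$ is injective, because $x_0$ is the only bad point of the translated map. Therefore

$$n+\dim\Sigma_{N,D}\le\dim Z\le\dim\mathcal P_D-N.\qquad\square$$

We can now prove the main theorem. Call a constraint map $N$-regular if all its feasible points are $N$-regular.

**Theorem 4** *Let $k\ge0$, and let $C\subset\mathbb R^m$ be nonempty, closed and semialgebraic.*

*(a) Let $H:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ be $C^{k+2}$. For Lebesgue almost every $b\in\mathcal P_{k+1}$, the map $h=H(\cdot,t)+b$ is $(k+1)$-regular for every $t\in\mathbb R^k$. For $1\le N\le k$, it is $N$-regular for all $t$ outside a set of Hausdorff dimension at most $k-N$.*

*(b) For all $H$ in an open dense subset of $C^\infty(\mathbb R^n\times\mathbb R^k,\mathbb R^m)$, with the Whitney topology, the map $h=H(\cdot,t)$ is $(k+1)$-regular for every $t\in\mathbb R^k$.*

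*For these families, if*

$$\delta\ge(k+1)\beta,$$

*then Theorem 1, Corollary 1 and Theorem 3 apply with $N=k+1$ to every $t$, every $C^1$ objective and every compact set $K$.*

*Proof:* (a) Let $M=\dim\mathcal P_{k+1}$. Write $T_xG\in\mathcal P_{k+1}$ for the Taylor polynomial of degree $k+1$ of $G(x+\cdot)$ at $0$. The map

$$\Phi(x,t,b)=\bigl(x,\,t,\,T_x(H(\cdot,t)+b)\bigr)$$

is a $C^1$ diffeomorphism of $\mathbb R^{n+k}\times\mathcal P_{k+1}$. Indeed, its last component is an invertible affine function of $b$ with $C^1$ coefficients.

For $1\le N\le k+1$, the triples for which $x$ is feasible and not $N$-regular form the set

$$\Gamma_N=\Phi^{-1}(\mathbb R^{n+k}\times\Sigma_{N,k+1}).$$

By Proposition 3, this is a finite union of $C^1$ manifolds of dimension at most $M+k-N$. For $N=k+1$ the dimension is less than $M$, so the projection of $\Gamma_N$ to $\mathcal P_{k+1}$ is a null set.

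For $N\le k$ we use Eilenberg's inequality [21, 2.10.25]: for a Lipschitz map $\pi$ into $\mathbb R^M$,

$$\int^*\mathcal H^{k-N}\bigl(A\cap\pi^{-1}(b)\bigr)\,db\le\text{const}\cdot\mathcal H^{M+k-N}(A).$$

Apply it to the projection and to countably many compact pieces $A$ covering the manifolds in $\Gamma_N$. Almost every fiber then has Hausdorff dimension at most $k-N$, and so does its image in the $t$-space.

(b) The closure of $\Sigma_{k+1,k+1}$ also has codimension at least $n+k+1$. The $(k+1)$-jets of families whose part in the variable $x$ lies in this closure form a closed set. That set is a finite union of smooth manifolds of codimension greater than $n+k$. By Thom's jet transversality theorem [22], the families whose jets avoid these manifolds are dense. They form an open set because the avoided set is closed. □

**Remark 3** By Lemma 3, every member of these families satisfies a local error bound with exponent $1/(k+1)$ at every feasible point. For $k\ge1$, one admissible choice of exponents is $\beta=2$, $\delta=2k+2$, $\alpha=\gamma=2k+4$. These are even and also satisfy the inequalities $2\delta>\alpha>\delta+1$ and $\beta>1$ imposed in [5, Proposition 1].

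The threshold in Theorem 4 is sharp for every $n$ and $k$.

**Theorem 5** *Let $n\ge1$, $k\ge0$, $m=1$, and $C=\{0\}$ or $C=(-\infty,0]$. Write $x=(x_1,\tilde x)$, and put $f(x)=-x_1$ and*

$$H_0(x,t)=x_1^{k+1}+\sum_{l=1}^kt_lx_1^{l-1}+\|\tilde x\|^2 .$$

*Let $H\in C^{k+2}$ be sufficiently close to $H_0$ in the $C^{k+2}$ norm on the set $|x_1|,\|\tilde x\|,\|t\|\le1$. Then there are a parameter $t^*$ and a strict local minimizer $x^*$ of (P), with $h=H(\cdot,t^*)$, at which both conclusions of Lemma 4 hold whenever $\delta<(k+1)\beta$. Thus local exactness and finite termination both fail.*

*Proof:* On the given set, $H$ is strongly convex in $\tilde x$ and has a unique interior minimizer $\tilde x=\zeta(x_1,t)$. By the implicit function theorem, $\zeta$ is $C^{k+1}$ and is close to $0$ in the $C^{k+1}$ norm. So $\varphi(x_1,t)=H(x_1,\zeta(x_1,t),t)$ is $C^{k+1}$-close to

$$\varphi_0(x_1,t)=x_1^{k+1}+\sum_{l=1}^k t_lx_1^{l-1}.$$

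When $n=1$, we simply take $\varphi=H$.

The map $(\varphi_0,\partial_{x_1}\varphi_0,\dots,\partial_{x_1}^k\varphi_0)$ vanishes at the origin. Its linear part is

$$\bigl(0!\,t_1,\ 1!\,t_2,\ \dots,\ (k-1)!\,t_k,\ (k+1)!\,x_1\bigr),$$

which is invertible. The corresponding map for $\varphi$ is $C^1$-close to it, and therefore has a zero $(x_1^*,t^*)$ near the origin. Taylor's theorem gives

$$\varphi(x_1^*+s,t^*)=(c+o(1))s^{k+1},\qquad c>0. \tag{12}$$

The point $x^*=(x_1^*,\zeta(x_1^*,t^*))$ is feasible. Every nearby feasible point satisfies $\varphi(x_1,t^*)\le0$, so $x_1\le x_1^*$ by (12). By strong convexity, equality holds only at $x^*$. Thus $x^*$ is a strict local minimizer.

Along $x(s)=(x_1^*+s,\zeta(x_1^*+s,t^*))$ we have $f(x(s))=f(x^*)-s$ and $r(x(s))=O(s^{k+1})$. Lemma 4 applies with $M=k+1$. □

## EXAMPLES

The first example applies the rank test to a degenerate problem. The second shows that smoothness alone is not enough.

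**Example 1** Consider the classical cusp problem

$$\min x_1\quad\text{s.t.}\quad x_2-x_1^3\le0,\qquad -x_2\le0.$$

Its unique solution is the origin, where no Lagrange multipliers exist. So $f+\sigma r$ is not exact, and [5, Theorem 2] does not apply.

Use Proposition 1 with $N=3$. Modulo the multiples of $\partial h/\partial x_2=(1,-1)$, identify a pair $(G_1,G_2)$ with $G_1+G_2$. The remaining generators give the multiples of $x_1^2$ and $x_2$. The quotient has basis $1,x_1$, so the codimension is $2$ and the origin is 3-regular.

Hence local exactness and finite termination hold at the origin when $\delta\ge3\beta$. Lemma 4, with $x(s)=(-s,0)$, shows that both fail when $\delta<3\beta$.

**Example 2** Let $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ otherwise. Minimize $-x$ subject to $g(x)\le0$. The origin is a strict minimizer, and Lemma 4 applies to $x(s)=s$ for every $M$. Thus no admissible exponents work for this $C^\infty$ problem, and the genericity assumption in Theorem 4 cannot be omitted.
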